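# Asymptotic Limits of Nearest Neighbor Rules Edited with K Comparisons

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wilson's edited rule keeps or deletes each preclassified sample after reading the classes of K others, and then decides by the nearest sample that remains. The best performance open to any rule of this kind is bounded from both sides, for two classes, zero-one loss, and almost everywhere continuous densities in any dimension. The rule may choose the K samples adaptively, use all of the sample positions, and randomize. The smallest attainable worst-case ratio of asymptotic risk to Bayes' risk is $1+c/K+O(K^{-2})$, where $c=0.2784\ldots$. In each individual problem, a rule that treats the classes alike and decides from nearby samples is asymptotically no better than selecting the classes in the proportion $p_1^{K+3/2}:p_2^{K+3/2}$, where $p_1,p_2$ are the a posteriori probabilities. An explicit rule attains the proportion $p_1^{K+1}:p_2^{K+1}$.**

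## I. Introduction

The editing procedure of Wilson [1] has three parts. 1) Each preclassified sample is compared with $K$ other samples. 2) The sample is kept or deleted according to the outcome. 3) A new sample receives the class of the nearest sample kept. Wilson compares with the $K$ nearest neighbors and settles the outcome by majority. From his formula for the asymptotic risk he obtains worst-case ratios to the Bayes' risk of 1.20, 1.149, and 1.066 for $K=1$, 3, and 20, and he remarks on how slowly these numbers fall. We shall determine how fast they can be made to fall when the comparisons and the verdict are designed freely.

The ratio for the unedited single-nearest neighbor rule is 2, as shown by Cover and Hart [2]. For the $K$-nearest neighbor rule, Devroye [3] obtained a bound of about $1+0.34K^{-1/2}$. Wilson's formula also leaves an excess of at least the order $K^{-1/2}$, as the central limit theorem shows at $p_1=\frac12-K^{-1/2}$. Wagner [4] shortened Wilson's convergence proof. Penrod and Wagner [5] pointed out that the formula neglects the dependence produced by editing, and they analyzed variants on the line. Repeated editing was studied by Tomek [6], stricter votes by Koplowitz and Brown [7], editing against held-out data by Devijver and Kittler [8], and unanimous votes by Hattori and Takahashi [9]. These works treat particular procedures. We know of no earlier lower bound covering every procedure that makes $K$ comparisons.

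### The Decision Problem

The pairs $(X,\theta),(X_1,\theta_1),\ldots,(X_N,\theta_N)$ are independent and identically distributed. The class $\theta$ equals $a\in\{1,2\}$ with probability $\eta_a$, and $X\in E^d$ then has density $f_a$. The problem is called *regular* if, with probability one, $f_1$ and $f_2$ are continuous at $X$. This is the hypothesis used in [1]. The probability of error of a rule is $R_N$, and the Bayes' risk is $R^*$.

### The Class of Rules

A *$K$-comparison rule*, $K\ge0$, proceeds as follows.

a) For each $i$, it reads $\theta_i$ and then at most $K$ further classes, one at a time. The set of indices read is denoted by $J_i$.

b) It deletes or retains sample $i$. A retained sample may also be given a new class.

c) It assigns to $X$ the class carried by the nearest retained sample. Equal distances are ordered by index, and a fair coin is used if nothing is retained.

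Every choice in a) and b) may depend, in any measurable way, on $N$, $i$, all of $X_1,\ldots,X_N$, a random variable $U$ independent of the samples, and the classes already read for this $i$. The samples consulted need not be neighbors of $X_i$.

Two particular rules will be analyzed. The *block* of a sample consists of that sample and its $K$ nearest neighbors. The *radius* of the block is the greatest distance from the sample to one of its members.

*The separated rule:* Scan the samples in order of increasing radius, and make a sample a candidate if its block is disjoint from the blocks of all earlier candidates. Retain a candidate if its whole block is of one class. Delete all other samples.

*The paired rule:* Choose candidates with disjoint blocks in close pairs, as specified in Appendix III. In each pair, let a fair coin assign type 1 to one candidate and type 2 to the other. Retain a candidate of type $a$ if its whole block is of class $a$. Delete all other samples.

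Strict or unanimous voting, and the use of separate data to obtain independence, are ideas from [7]–[9]. The two rules serve here to show how tight the lower bound is.

### Examples of the Limits

Table I gives rounded worst-case ratios of asymptotic risk to Bayes' risk over regular problems. The lower bounds come from Theorem 4. The entries for the two rules are suprema of explicit functions of one variable, obtained from Theorems 3 and 3′.

**TABLE I**

| $K$ | Lower bound for all rules | Paired rule | Separated rule | Reported in [1] |
|---|---|---|---|---|
| 0 | 1.5 | 1.5 | 2 | |
| 1 | 1.151 | 1.171 | 1.207 | 1.20 |
| 3 | 1.072 | 1.080 | 1.083 | 1.149 |
| 4 | 1.057 | 1.063 | 1.064 | |
| 20 | 1.0133 | 1.0137 | 1.0137 | 1.066 |

Four comparisons suffice to pass the figure that Wilson gives for twenty. With twenty comparisons his excess can be divided by nearly five, and no rule can reduce it by a further three percent.

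## II. Preliminary Development

### A Scale of Risks

Let $f=\eta_1f_1+\eta_2f_2$ and $p_a(x)=\eta_af_a(x)/f(x)$, with $p_a(x)=\frac12$ where $f(x)=0$. Throughout, $q=1-p$. For $s>0$ define

$$\phi_s(p)=\frac{p^s}{p^s+q^s},\qquad r_s(p)=p\,(1-\phi_s(p))+q\,\phi_s(p),\qquad R^{(s)}=E\,r_s(p_1(X)).$$

Thus $R^{(s)}$ is the risk of deciding for class 1 with probability $\phi_s(p_1(x))$. The asymptotic risk of the single-nearest neighbor rule is $R^{(1)}$, and Wilson's formula for $K=1$ is $R^{(2)}$. As $s\to\infty$, $R^{(s)}$ decreases to $R^*$. We have $r_s(p)=r_s(q)$, and for $0<p\le\frac12$,

$$r_s(p)=p+(q-p)\phi_s(p)=p\left(1+\frac{z-1}{1+z^s}\right),\qquad z=q/p. \tag{1}$$

### Symmetric Rules and Local Rules

Interchanging the names of the classes gives the *mirror problem*, whose probabilities and risks are marked by a prime. A rule is *symmetric* if interchanging the names in the data interchanges the classes carried after editing, and otherwise leaves the joint distribution of the edited set and the sets $J_i$ unchanged. For such a rule $R_N'=R_N$. A general rule can favor one class, so its lower bounds will concern $(R_N+R_N')/2$.

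Let $F_{N,\delta}$ be the event that nothing is retained, or that the retained sample $i$ nearest to $X$ has $\|X_j-X\|\ge\delta$ for some $j\in J_i$. A rule is *local* for a problem if $P[F_{N,\delta}]\to0$ for every $\delta>0$. A symmetric rule that is local for a problem is also local for its mirror.

For a rule that consults the $K$ nearest neighbors, locality follows from convergence of the nearest retained sample to $X$. Indeed, if $X_i$ and $K$ other samples lie within $\delta/3$ of $X$, then the block of $X_i$ lies within $\delta$ of $X$. Wilson proves this convergence in probability for his rule in every regular problem [1, Theorem 3], so his rule is local.

### Editing as a List of Patterns

A *requirement* $(j,a)$ asks that $\theta_j=a$. A *pattern* is a set of requirements with distinct indices $j$, and it is *matched* when all of them are met. A *list of width $m$* is a finite sequence of patterns $T_1,T_2,\ldots$, each of size at most $m$, ending with the empty pattern. Let $\tau$ be the position of the first pattern matched. These are the decision lists of Rivest [10].

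Fix $X$, $X_1,\ldots,X_N$, and $U$. Each sequence of readings that leads a $K$-comparison rule to retain sample $i$ is a pattern of size at most $K+1$. Write down these patterns for the sample nearest to $X$, then for the next nearest, and so on, and finish with the empty pattern. The first pattern matched identifies the nearest retained sample and the class it carries. The decision therefore depends only on $\tau$ for a list of width $K+1$, apart from the coin in c).

## III. Asymptotic Limits of Edited Rules

The patterns of a list may overlap in any manner, and there may be arbitrarily many of them. Consequently $\tau$ reveals more than $m$ classes, since it also tells us that every earlier pattern failed. The first theorem limits the value of all this information.

### Theorem 1

Let $m\ge1$ and $0\le p\le\frac12$, and let a list of width $m$ be given. Suppose that the classes are independent under both $P$ and $P'$, with $P[\theta_j=1]=b_j$ and $P'[\theta_j=1]=1-b_j$. Suppose that $p\le b_j\le q$ for every index occurring in the list. Then any decision $D\in\{1,2\}$ based on $\tau$ and on independent randomization satisfies

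$$P[D=1]+P'[D=2]\ \ge\ 2\phi_{m+1/2}(p).$$

The proof occupies Appendixes I and II. In complexity theory, distinguishing two biases with a restricted device is called the coin problem; see Cohen, Ganor, and Raz [11] and Agrawal [12]. The closest results known to us are the sensitivity bounds for formulas of bounded width due to Boppana [13], Amano [14], and Scheder and Tan [15]. Bounds of that kind control a first derivative with respect to the bias, which is enough to obtain the order $1/K$. We borrow from this subject the device of charging a sensitive index to a short pattern. The sharp constant comes from an inequality for the second derivative.

### The Lower Bound

### Theorem 2

If a $K$-comparison rule is local for a regular problem and for its mirror, then

$$\liminf_{N\to\infty}\frac{R_N+R_N'}{2}\ \ge\ R^{(K+3/2)}.$$

In particular, a symmetric local rule has $\liminf R_N\ge R^{(K+3/2)}$.

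*Proof:* Put $s=K+\frac32$, $\pi(x)=\min(p_1(x),p_2(x))$, and

$$\pi_\delta(x)=\inf\{\pi(y):\|y-x\|<\delta\}.$$

The function $\pi_\delta$ is upper semicontinuous and hence measurable. Let $a=a(x)$ be a class with $p_a(x)=\pi(x)$, and let $D$ be the decision of the rule. The average of the conditional risks at $x$ in the problem and in its mirror is

$$\pi(x)+(1-2\pi(x))\,\frac{P[D=a\mid X=x]+P'[D\ne a\mid X=x]}{2}. \tag{2}$$

Condition on $X=x$, the sample positions, and $U$. These have the same distribution in both problems. Remove from the list of Section II every pattern involving a sample at distance $\delta$ or more from $x$. Theorem 1 applies to the shortened list with $p=\pi_\delta(x)$; when $a=2$, apply it to the opposite decision. Outside $F_{N,\delta}$, the first matched pattern is not removed, so the two lists give the same decision. Averaging (2) now yields

$$\frac{R_N+R_N'}2\ \ge\ E\big[\pi(X)+(1-2\pi(X))\,\phi_s(\pi_\delta(X))\big]-\frac{P[F_{N,\delta}]+P'[F_{N,\delta}]}2 .$$

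Let $N\to\infty$ and then $\delta\to0$. Regularity gives $\pi_\delta(X)\to\pi(X)$ with probability one, and bounded convergence and (1) finish the proof. Q.E.D.

Some condition such as locality is needed in a statement about each problem separately. For two equally likely normal populations of unit variance centered at $\pm1$, one can approach the Bayes' risk by keeping only the samples nearest to $\pm L_N$, with $L_N\to\infty$ slowly. No such condition is needed when the a posteriori probabilities are constant, and the bound then holds at every sample size.

### Theorem 2′

If $f_1=f_2$ and $\eta_1=p\le\frac12$, then every $K$-comparison rule satisfies, for every $N$,

$$\frac{R_N+R_N'}{2}\ \ge\ r_{K+3/2}(p).$$

*Proof:* Apply Theorem 1 to the complete list, with all $b_j=p$, and use (2). Q.E.D.

### Rules That Approach the Bound

### Theorem 3

In every regular problem the separated rule is symmetric and local, and $R_N\to R^{(K+1)}$.

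Thus one additional comparison makes the separated rule asymptotically at least as good as every symmetric local $K$-comparison rule, in every regular problem. It might be guessed that $K+1$ is the exact limiting exponent. The next theorem shows that it is not.

### Theorem 3′

In every regular problem the paired rule is symmetric and local. Its risk converges to the risk of deciding for class 1 with probability $\psi_K(p_1(x))$, where

$$\psi_K(p)=\frac{A(1-B/2)}{A+B-AB},\qquad A=p^{K+1},\quad B=q^{K+1}.$$

This limit is strictly less than $R^{(K+1)}$ unless $p_1(X)\in\{0,\frac12,1\}$ with probability one.

Both theorems are proved in Appendix III.

### The Best Ratio to the Bayes' Risk

For a fixed dimension $d$, define

$$C_K=\inf\ \sup\ \limsup_{N\to\infty}\ R_N/R^*,$$

where the infimum is over all $K$-comparison rules and the supremum is over regular problems with $R^*>0$. Neither symmetry nor locality is required. Put

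$$\gamma(s)=\sup_{z\ge1}\frac{z-1}{1+z^s}.$$

### Theorem 4

In every dimension,

a) $1+\gamma(K+\frac32)\le C_K\le1+\gamma(K+1)$;

b) $C_K=1+c/K+O(K^{-2})$ as $K\to\infty$, uniformly in $d$, where $c=0.2784\ldots$ is the root of $ce^{c+1}=1$;

c) $C_0=\frac32$.

*Proof:*

a) By (1), $R^{(K+1)}\le(1+\gamma(K+1))R^*$, so Theorem 3 gives the upper bound. For the lower bound take $f_1=f_2$ uniform on a cube and $\eta_1=p\in(0,\frac12]$. This problem and its mirror both have Bayes' risk $p$. By Theorem 2′, one of them has $\limsup R_N\ge r_{K+3/2}(p)$. Now use (1) and take the supremum over $p$.

b) Set $z=e^{u/s}$ with $u\ge0$. For $s\ge2$,

$$0\le e^{u/s}-1-\frac us\le\frac{u^2e^{u/2}}{2s^2}.$$

Since $u^2e^{u/2}/(1+e^u)$ is bounded, $\gamma(s)=c/s+O(s^{-2})$ with $c=\max_{u\ge0}u/(1+e^u)$. At the maximum $1+e^u=ue^u$, so that $c=e^{-u}=u-1$. The assertion follows from a).

c) Use the two problems of a). When $K=0$, the first pattern of the list is either empty or matched with probability at least $p$ in each problem. Whichever decision it calls for, $P[D=1]+P'[D=2]\ge p$. By (2), $C_0\ge1+(q-p)/2$, and we let $p\to0$. In the other direction, for $0<p\le\frac12$ the paired rule has relative excess

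$$\frac{(q-p)\psi_0(p)}{p}=\frac{1-p-2p^2}{2(1-p+p^2)}\le\frac12 .$$

The case $p>\frac12$ is symmetric, and the excess vanishes at $p=0$ and $p=1$. Q.E.D.

## IV. Conclusions

The slow improvement with $K$ observed by Wilson is not forced by the number of comparisons. In regular two-class problems, $K$ comparisons for each sample can bring the worst-case relative excess risk down to about $0.2785/K$. No use of geometry, adaptive comparison, relabeling, or randomization improves that constant. Even with no comparisons at all, editing lowers the Cover–Hart factor from 2 to $\frac32$, and this value is exact.

For $K\ge1$ the exact value of $C_K$ remains undetermined within the bounds illustrated by Table I. The rules that approach the limit discard most of the data where the classes overlap, and no claim is made about the sample size they need. For repeated editing, the lower bounds apply only if $K$ counts every class read in reaching a verdict, including those read through earlier passes.

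## Appendix I

## Convexity of the Probability of Avoiding a Family of Patterns

Fix $m\ge1$ and $0<p<\frac12$, and write $\bar a=3-a$. We enlarge the set of classes by a symbol $*$ that counts as both. A vector $\omega\in\{1,2,*\}^N$ meets the requirement $(j,a)$ when $\omega_j\in\{a,*\}$. Changing a coordinate to $*$ can create matches but cannot destroy them.

For $\alpha_1,\alpha_2\in(0,1)$ with $\alpha_1+\alpha_2\ge1$, let $Q_{\alpha_1,\alpha_2}$ make the coordinates independent, with

$$Q[\omega_j=\bar a]=1-\alpha_a\quad(a=1,2),\qquad Q[\omega_j=*]=\alpha_1+\alpha_2-1 .$$

The requirement $(j,a)$ is then met with probability $\alpha_a$. Under $Q_{p,q}$ and $Q_{q,p}$ the symbol $*$ does not occur, and class 1 has probability $p$ and $q$, respectively. Define $\Psi$ and $w$ by

$$\Psi(y)=\int_0^y\frac{v^{m-1}}{1-v}\,dv,\qquad \Psi(w)=\frac{\Psi(p)+\Psi(q)}2 .$$

Since $\Psi$ is increasing and convex, $w\ge\frac12$.

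*Lemma 1:* Let a family of patterns of size at most $m$ be given, and let $G(\alpha_1,\alpha_2)$ be the probability under $Q_{\alpha_1,\alpha_2}$ that none is matched. Then

$$G(p,q)\,G(q,p)\ \ge\ G(w,w)^2 .$$

*Proof:* We join $(p,q)$ to $(q,p)$ by a path through $(w,w)$, differentiate $G$ twice along it, and show that $\ln G$ is convex there. If some vector avoids the family, then so does a vector without stars, and the latter has positive probability under every $Q$. Thus $G$ is identically zero or everywhere positive, and we may assume that it is positive.

1) *The path.* For $0\le t\le1$ let

$$\Psi(\alpha_1(t))=(1-t)\Psi(p)+t\Psi(q),\qquad \alpha_2(t)=\alpha_1(1-t).$$

Convexity of $\Psi$ gives $\alpha_1(t)\ge(1-t)p+tq$, so $\alpha_1+\alpha_2\ge1$. Dots will denote derivatives in $t$. Since $\Psi(\alpha_a(t))$ is linear in $t$,

$$\ddot\alpha_a+\dot\alpha_a^2\left(\frac{m-1}{\alpha_a}+\frac1{1-\alpha_a}\right)=0. \tag{3}$$

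When $\omega_j=\bar a$, put

$$u_j=\frac{\dot\alpha_a}{1-\alpha_a},\qquad v_j=\frac{\ddot\alpha_a}{1-\alpha_a},\qquad \rho_j=\frac{\alpha_a}{1-\alpha_a},\qquad \lambda_j=\frac{\dot\alpha_a}{\alpha_a}.$$

When $\omega_j=*$, let all four be zero. By these definitions and (3),

$$u_j=\rho_j\lambda_j,\qquad v_j+u_j^2=-(m-1)\rho_j\lambda_j^2 . \tag{4}$$

2) *The derivatives.* Let $I(\omega)$ be the indicator that no pattern is matched. Let $g(t)=E\,I$, with expectations taken under $Q=Q_{\alpha_1(t),\alpha_2(t)}$. Write $\omega^j$ for $\omega$ with coordinate $j$ changed to $*$, and $\omega^{jk}$ when coordinates $j$ and $k$ are both changed.

For a function $h$ of a single coordinate,

$$\frac{d}{dt}E\,h(\omega_j)=\sum_a\dot\alpha_a\,[h(*)-h(\bar a)]=E\big[u_j\,(h(*)-h(\omega_j))\big].$$

The second derivative has $v_j$ in place of $u_j$. Define the zero-one variables

$$A_j=I(\omega)-I(\omega^j),\qquad B_{jk}=I(\omega^j)\,I(\omega^k)\,(1-I(\omega^{jk})).$$

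For $j\ne k$,

$$I(\omega^{jk})-I(\omega^j)-I(\omega^k)+I(\omega)=A_jA_k-B_{jk}.$$

Indeed, both sides vanish if $I(\omega)=0$. If $I(\omega)=1$, both equal $1$, $0$, or $I(\omega^{jk})-1$ according as two, one, or none of $I(\omega^j),I(\omega^k)$ are zero.

Set $Z=\sum_ju_jA_j$. The product rule gives $\dot g=-EZ$ and

$$\ddot g=-\sum_jE[v_jA_j]+\sum_{j\ne k}E[u_ju_k(A_jA_k-B_{jk})],$$

where the second sum is over ordered pairs. Completing the square and using (4),

$$\ddot g=EZ^2+(m-1)\sum_jE[\rho_j\lambda_j^2A_j]-\sum_{j\ne k}E[u_ju_kB_{jk}]. \tag{5}$$

3) *The last sum in (5).* We have $u_ju_k\le\rho_j\rho_k(\lambda_j^2+\lambda_k^2)/2$ and $B_{jk}=B_{kj}$. The last sum is therefore at most $\sum_{j\ne k}E[\rho_j\lambda_j^2\rho_kB_{jk}]$. We show that, for each $j$,

$$\sum_{k\ne j}E[\rho_j\lambda_j^2\rho_kB_{jk}]\ \le\ (m-1)\,E[\rho_j\lambda_j^2A_j]. \tag{6}$$

Take $k\ne j$ and $\omega$ with $B_{jk}(\omega)=1$. Then $\omega_k\ne*$; say $\omega_k=\bar a$. Consider the two vectors $\xi$ obtained by changing $\omega_k$ to $a$ or to $*$. Their probabilities add to $\rho_k(\omega)Q[\omega]$, and $\rho_j\lambda_j^2$ has the same value at each of them as at $\omega$. The contribution of $(k,\omega)$ to the left side of (6) is thus the sum of $\rho_j\lambda_j^2Q[\xi]$ over these two vectors.

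Each such $\xi$ has $I(\xi)\ge I(\omega^k)=1$. Some pattern is matched by $\omega^{jk}$ and not by $\omega^j$. That pattern must contain $(k,a)$, and so it is matched by $\xi^j$. Hence $A_j(\xi)=1$.

It remains to count the pairs $(k,\omega)$ that lead to a given $\xi$. Fix a pattern $T$ matched by $\xi^j$. It has a requirement on index $j$, since $I(\xi)=1$. For any pair leading to $\xi$, the vector $\omega^j$ matches no pattern and differs from $\xi^j$ only at $k$. Therefore $(k,a)$ is one of the other requirements of $T$, of which there are at most $m-1$. As $\xi$ and $(k,a)$ determine $\omega$, this proves (6).

4) *Conclusion.* By (5) and (6), $\ddot g\ge EZ^2$. Since $Z=ZI$, the Cauchy–Schwarz inequality gives

$$\dot g^2\le g\,EZ^2\le g\,\ddot g .$$

Thus $\ln g$ is convex, and $g(0)g(1)\ge g(\frac12)^2$. Q.E.D.

## Appendix II

## Error of a Decision Based on the First Matched Pattern

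The notation of Appendix I is retained. An estimate of $w$ is needed first.

*Lemma 2:*

$$w^m\ \le\ \frac{p^{m+1/2}+q^{m+1/2}}{\sqrt p+\sqrt q}.$$

*Proof:* Call the right side $y_0$. Put $L_1=y_0-p^m$ and $L_2=q^m-y_0$. Both are positive, and $L_1/L_2=\sqrt{q/p}$. On $[-L_1,L_2]$ define

$$h(y)=1-(y_0+y)^{1/m}>0.$$

Then $h(-L_1)=q$ and $h(L_2)=p$, so that

$$h(-L_1)/L_1^2=h(L_2)/L_2^2. \tag{7}$$

The lemma asserts that $\Psi(y_0^{1/m})-\Psi(p)\ge\Psi(q)-\Psi(y_0^{1/m})$. After the substitution $v^m=y_0+y$, this reads

$$\int_{-L_1}^0\frac{dy}{h(y)}\ \ge\ \int_0^{L_2}\frac{dy}{h(y)}. \tag{8}$$

By Taylor's formula,

$$h(y)=h(0)+h'(0)y+y^2k(y),\qquad k(y)=\int_0^1(1-v)\,h''(vy)\,dv.$$

The function $h''(y)=\frac1m(1-\frac1m)(y_0+y)^{1/m-2}$ is nonincreasing, and hence so is $k$. Let

$$H(z)=z^2h(1/z)=h(0)z^2+h'(0)z+k(1/z).$$

For $\sigma\ge0$ put $z_1=-1/L_1-\sigma$ and $z_2=1/L_2+\sigma$. The substitution $y=1/z$ turns the two sides of (8) into $\int_0^\infty d\sigma/H(z_1)$ and $\int_0^\infty d\sigma/H(z_2)$. Also,

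$$H(z_2)-H(z_1)=(z_2-z_1)\,C-\big[k(1/z_1)-k(1/z_2)\big],$$

where $C=h(0)(1/L_2-1/L_1)+h'(0)$ does not depend on $\sigma$. The bracket is nonnegative and nonincreasing in $\sigma$. By (7) the whole expression vanishes at $\sigma=0$, which forces $C\ge0$. It is therefore nondecreasing in $\sigma$. Hence $H(z_2)\ge H(z_1)>0$ for all $\sigma\ge0$, and (8) follows. Q.E.D.

*Proof of Theorem 1:* The cases $p=0$ and $p=\frac12$ are immediate, so let $0<p<\frac12$. Put $s=m+\frac12$. Steps 1)–3) treat the case in which all $b_j=p$, and step 4) removes this restriction.

1) *One position in the list.* Let $P_l=P[\tau=l]$ and $P_l'=P'[\tau=l]$. Let $G_l(\alpha_1,\alpha_2)$ be the probability that none of $T_1,\ldots,T_{l-1}$ is matched, given that $\omega_j=a$ for every $(j,a)\in T_l$. To compute it, discard the earlier patterns that contradict $T_l$, and remove from the others the requirements they share with $T_l$. Then $G_l$ is the probability of avoiding the resulting family, and Lemma 1 gives

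$$\sqrt{P_lP_l'}=(pq)^{|T_l|/2}\sqrt{G_l(p,q)\,G_l(q,p)}\ \ge\ (pq)^{|T_l|/2}\,G_l(w,w).$$

Under $Q_{w,w}$ the pattern $T_l$ is matched with probability $w^{|T_l|}$. Given any values of its coordinates that match it, the earlier patterns are avoided with probability at most $G_l(w,w)$, because stars only create matches. Thus

$$Q_{w,w}[\tau=l]\le w^{|T_l|}G_l(w,w).$$

Since $\sqrt{pq}\le\frac12\le w$ and $|T_l|\le m$, it follows that

$$\sqrt{P_lP_l'}\ \ge\ \left(\frac{\sqrt{pq}}{w}\right)^mQ_{w,w}[\tau=l].$$

2) *The sum over positions.* The list ends with the empty pattern, so the probabilities $Q_{w,w}[\tau=l]$ add to one. Lemma 2 and the inequality $\sqrt p+\sqrt q\ge2(pq)^{1/4}$ give

$$\sum_l\sqrt{P_lP_l'}\ \ge\ \frac{(pq)^{m/2}}{w^m}\ \ge\ \frac{2(pq)^{s/2}}{p^s+q^s}=2\sqrt{\phi_s(p)(1-\phi_s(p))}. \tag{9}$$

3) *The probability of error.* We use the standard relation between the Bhattacharyya coefficient and the error of a test [16]. Let $e=\frac12\sum_l\min(P_l,P_l')\le\frac12$. Any decision based on $\tau$ has $P[D=1]+P'[D=2]\ge2e$. By the Cauchy–Schwarz inequality,

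$$\sum_l\sqrt{P_lP_l'}\le\Big(\sum_l\min(P_l,P_l')\Big)^{1/2}\Big(\sum_l\max(P_l,P_l')\Big)^{1/2}=2\sqrt{e(1-e)}.$$

Both $e$ and $\phi_s(p)$ lie in $[0,\frac12]$, so (9) implies $e\ge\phi_s(p)$.

4) *Unequal probabilities.* Interchanging the names 1 and 2 at a single index, in the data and in all patterns, preserves $\tau$ and the width. We may therefore assume $p\le b_j\le\frac12$ and write

$$b_j=\kappa_jp+\tfrac12(1-\kappa_j),\qquad 1-b_j=\kappa_jq+\tfrac12(1-\kappa_j),\qquad 0\le\kappa_j\le1 .$$

Independently for each $j$, generate $\theta_j$ by a fair coin with probability $1-\kappa_j$. Otherwise give it probability $p$ of class 1 under $P$ and probability $q$ under $P'$. The set of indices generated by fair coins, together with their values, has the same distribution under $P$ and $P'$. Conditioned on this information, the list reduces to a list of width $m$ on the remaining indices, to which steps 1)–3) apply. Averaging proves the theorem. Q.E.D.

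## Appendix III

## Convergence of the Separated and Paired Rules

We first specify the candidates of the paired rule. Let $h=N^{-1/(4d)}$ and $\varepsilon=h^2$, and let $e_1$ be a fixed unit vector. Form the grid $h(\mathbb Z^d+V)$, where $V$ is uniform on the unit cube and independent of the data. Give each grid point $y$ the two *sites* $y\pm3\varepsilon e_1$. If the open balls of radius $\varepsilon$ about both sites contain at least $K+1$ samples each, the samples nearest to the two sites form a pair of candidates.

The block of such a candidate lies in the open ball of radius $3\varepsilon$ about its site. The blocks of all candidates are therefore disjoint once $h<1/12$. For the finitely many $N$ with $h\ge1/12$, let the paired rule retain everything, and let both rules do so when $N\le K$.

In both rules a candidate reads its whole block, and any other sample reads only its own class. Both are thus $K$-comparison rules. The separated rule is plainly symmetric. The paired rule is symmetric because reversing all of its coins preserves their distribution.

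*Proof of Theorems 3 and 3′:* Fix a point $x$ at which $f(x)>0$ and $f_1,f_2$ are continuous; $X$ is such a point with probability one. Put $A=p_1(x)^{K+1}$ and $B=p_2(x)^{K+1}$. A *group* will mean one candidate of the separated rule or one pair of the paired rule.

Steps 1) and 2) prove that, for every $n$ and $\delta>0$, the following event has probability tending to one: when the candidates are ordered by distance from $x$, the order begins with $n$ complete groups, one after another, all of whose blocks lie within $\delta$ of $x$.

1) *The separated rule.* Choose distinct points $y_1,\ldots,y_n$ within $\delta/6$ of $x$, in an open set on which $f>f(x)/2$. Choose $0<r<\delta/30$ so that these points are more than $10r$ apart. With probability tending to one, each open ball of radius $r$ about a point $y_l$ contains $K+1$ samples.

A sample in such a ball has a block of radius less than $2r$. Either it is a candidate, or its block meets the block of a candidate of no greater radius. In both cases some candidate lies within $5r$ of $y_l$. There are therefore $n$ distinct candidates within $\delta/3$ of $x$. Since at least $K+1$ samples lie within $\delta/3$ of $x$, the blocks of the $n$ nearest candidates lie within $\delta$ of $x$.

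2) *The paired rule.* The ordered distances from $x$ to the grid points, divided by $h$, have a distribution that does not depend on $N$, and they are distinct with probability one. Since $\varepsilon/h\to0$, the $n+1$ smallest distances differ from one another by more than $12\varepsilon$ with probability tending to one. These distances are also $O(h)$.

For large $N$, each ball of radius $\varepsilon$ about a site of the $n$ nearest grid points thus has probability at least a constant times $\varepsilon^d=N^{-1/2}$. With probability tending to one, each of these $2n$ balls contains $K+1$ samples. Every pair, with its blocks, lies within $6\varepsilon$ of its grid point, and the claim follows.

3) *The decision.* Given the positions and the grid, different groups use disjoint classes and separate coins, so they act independently. Say that a group *yields* class $a$ if its retained member nearest to $x$ exists and has class $a$. By continuity of $p_1$ at $x$, the conditional probabilities that any one of the first $n$ groups yields class 1 or class 2 converge in probability to constants $A^*$ and $B^*$. For the separated rule, $A^*=A$ and $B^*=B$. In a pair, each type is nearer to $x$ with probability $\frac12$, so

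$$A^*=\tfrac12A+\tfrac12(1-B)A=A(1-B/2),\qquad B^*=B(1-A/2).$$

In both cases $A^*+B^*>0$. The probability that none of the first $n$ groups yields a class tends to $(1-A^*-B^*)^n$. The probability that these groups produce a decision for class 1 tends to $A^*\sum_{l=0}^{n-1}(1-A^*-B^*)^l$. Since $n$ is arbitrary,

$$P[F_{N,\delta}\mid X=x]\to0,\qquad P[D=1\mid X=x]\to\frac{A^*}{A^*+B^*}.$$

The last limit is $\phi_{K+1}(p_1(x))$ for the separated rule and $\psi_K(p_1(x))$ for the paired rule. Bounded convergence gives locality and the stated limits of the risk.

4) *The strict improvement.* Pairing multiplies the odds of deciding for class 1 by $(2-B)/(2-A)$. This factor is less than one when $p_1(x)<\frac12$ and greater than one when $p_1(x)>\frac12$. The limiting conditional risk is therefore strictly reduced when $p_1(x)\notin\{0,\frac12,1\}$, and it is unchanged otherwise. Q.E.D.

## References

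[1] D. L. Wilson, "Asymptotic properties of nearest neighbor rules using edited data," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-2, pp. 408–421, 1972.

[2] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. IT-13, pp. 21–27, 1967.

[3] L. Devroye, "On the asymptotic probability of error in nonparametric discrimination," *Ann. Statist.*, vol. 9, pp. 1320–1327, 1981.

[4] T. J. Wagner, "Convergence of the edited nearest neighbor," *IEEE Trans. Inform. Theory*, vol. IT-19, pp. 696–697, 1973.

[5] C. S. Penrod and T. J. Wagner, "Another look at the edited nearest neighbor rule," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, pp. 92–94, 1977.

[6] I. Tomek, "An experiment with the edited nearest-neighbor rule," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-6, pp. 448–452, 1976.

[7] J. Koplowitz and T. A. Brown, "On the relation of performance to editing in nearest neighbor rules," *Pattern Recognition*, vol. 13, pp. 251–255, 1981.

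[8] P. A. Devijver and J. Kittler, *Pattern Recognition: A Statistical Approach*. Englewood Cliffs, N.J.: Prentice-Hall, 1982.

[9] K. Hattori and M. Takahashi, "A new edited k-nearest neighbor rule in the pattern classification problem," *Pattern Recognition*, vol. 33, pp. 521–528, 2000.

[10] R. L. Rivest, "Learning decision lists," *Machine Learning*, vol. 2, pp. 229–246, 1987.

[11] G. Cohen, A. Ganor, and R. Raz, "Two sides of the coin problem," in *Proc. APPROX/RANDOM*, 2014.

[12] R. Agrawal, "Coin theorems and the Fourier expansion," arXiv:1906.03743, 2020.

[13] R. B. Boppana, "The average sensitivity of bounded-depth circuits," *Inform. Process. Lett.*, vol. 63, pp. 257–261, 1997.

[14] K. Amano, "Tight bounds on the average sensitivity of k-CNF," *Theory of Computing*, vol. 7, pp. 45–48, 2011.

[15] D. Scheder and L.-Y. Tan, "On the average sensitivity and density of k-CNF formulas," in *Proc. APPROX/RANDOM*, 2013.

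[16] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. COM-15, pp. 52–60, 1967.
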